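# A Short Proof of Structural Balance for Co-evolving Opinions and Social Ties

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the model of Wang, Luo and Gao in which an opinion vector $V$ and a symmetric matrix $W$ of tie weights on a complete graph evolve by $V'=WV$ and $W'=VV^\top$. Their main theorem says that, for generic initial values, either the network reaches strict structural balance and $V/|V|$ converges, or all opinions tend to zero.

We prove this theorem in three short steps. The trace of $W$ separates the two outcomes. Cramer's rule shows that $V/|V|$ converges whenever $V(0)\neq0$. Rotation invariance shows that the limit almost never has a zero coordinate. The exceptional initial values form a nowhere dense set of measure zero. The argument avoids a step of the original proof that fails on an open set of initial values. It also gives the exact rate of every finite-time blowup.

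## 1 Introduction

People adjust their views to those of their friends, and they choose their friends by their views. A familiar result is a population split into two camps. Structural balance theory [2, 4] describes such a split by a local rule: the three ties of every triangle have a positive product. A complete signed network obeys this rule exactly when it consists of at most two camps, with positive ties inside each camp and negative ties between them.

Wang, Luo and Gao [13] introduced a model in which balance arises from the feedback between opinions and ties, although neither update rule refers to triangles. Their main result is that balance is the generic outcome unless the opinions die out.

Their argument derives a second-order equation for $V$, proves that $|V|^2$ is convex, and expands $V$ in an eigenbasis of the conserved matrix $C=VV^\top-W^2$. It then counts zeros of the coordinates and their derivatives, orders the coordinates by size, and compares the growth of the integrals of their products. A further argument with Wronskians gives the convergence of $V/|V|$. This is the only earlier proof we know of.

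### 1.1 Our Contribution

We give a simpler, self-contained proof of this result [13, Theorem 4.1] in its original setting: continuous time, a complete graph and symmetric weights. It rests on three observations.

1. The trace $\tau$ of $W$ is nondecreasing and satisfies a scalar Riccati inequality. Either it blows up in finite time, or the opinions tend to zero.
2. If $V(0)\ne0$, then $V$ is a positive multiple of a vector of exponential polynomials. The leading term of that vector gives the limit $u$ of $V/|V|$.
3. For Gaussian initial values, $u$ is uniformly distributed on the sphere. So it almost surely has no zero coordinate.

When $\tau$ blows up, l'Hôpital's rule gives $w_{ij}/\tau\to u_iu_j$, and balance follows. No convexity, zero counting or comparison between coordinates is needed.

The proof also repairs the original one. There the final signs are read from a single eigenvector of $C$, and Appendix B shows that this gives the wrong signs on an open set of initial values. As by-products, we prove the finite-time blowup conjecture of [13] and, for solutions that blow up, its conjecture on the limit of $W/|V|$.

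## 2 Related Work

### 2.1 Opinion Dynamics

Altafini [1] studied how opinions polarize on a fixed signed network. Discrete-time models in which appraisals and opinions change together were analyzed by Mei et al. [9] and Liu et al. [7]. Their update rules differ from the one considered here.

From [13] we take the model and two observations, both rederived below: $C$ is conserved, and the equations are invariant under orthogonal changes of basis. Similar conserved matrices occur in gradient flows of linear neural networks [3], where Ji and Telgarsky [5] used them to prove that diverging weight matrices become asymptotically of rank one.

### 2.2 Structural Balance and Riccati Equations

Kułakowski et al. [6] proposed the tie dynamics $W'=W^2$. Marvel et al. [8] solved it for symmetric initial values and deduced balance from a normalized limit of the form $uu^\top$. We conclude in the same way. They also used the invariance of a random initial matrix under sign changes to find the distribution of the camps, which is close in spirit to our third step.

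Traag et al. [12] reduced $W'=WW^\top$ to a Riccati equation with a constant term. Using an explicit solution, analyticity at the blowup time and a perturbation argument, they obtained a rank-one limit for a dense set of initial values.

Taking the trace of a matrix Riccati equation is a standard device in comparison geometry. The linearization of such an equation goes back to Radon [10]; see also Reid [11]. It is used in [13] to write a series formula for $W$. Here we apply it to $V$.

## 3 The Co-Evolution Model

Let $V=(v_1,\dots,v_n)^\top$ be the opinions of $n$ individuals, and let $W=[w_{ij}]$ be the real symmetric matrix of their ties, including the diagonal. The model is the differential equation

$$
V'=WV,\qquad W'=VV^\top \tag{1}
$$

on the vector space $\mathcal S$ of all such pairs $(V,W)$. We write $[0,T)$ for the maximal interval of existence, $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the Frobenius norm.

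We use textbook facts about differential equations. Solutions are unique, and a bounded solution has $T=\infty$. The solution is a continuous function of time and initial value, defined on an open set. In particular, $T$ is lower semicontinuous.

If $V(0)=0$, the solution is constant. Otherwise $V$ never vanishes, because it solves the linear equation $V'=W(t)V$.

**Lemma 3.1** ([13]). *The symmetric matrix $C=VV^\top-W^2$ does not depend on $t$.*

*Proof.* $(VV^\top)'=WVV^\top+VV^\top W=WW'+W'W=(W^2)'$. ∎

## 4 Analysis of the Opinions and Social Ties

We first prove the main theorem. Then we describe the ties near a blowup.

### 4.1 Opinion Evolution and Structural Balance

**Theorem 4.1.** *Consider Equation (1) with $W(0)$ symmetric. For all initial values outside a nowhere dense subset of $\mathcal S$ of Lebesgue measure zero, $V(0)\neq 0$ and at least one of the following holds.*

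1. *For all $i,j,k$, the limit $\lim_{t\to T}w_{ij}w_{jk}w_{ki}$ exists in $(0,+\infty]$.*
2. *$T=\infty$, and both $V(t)$ and $V'(t)$ tend to $0$.*

*Moreover, $u=\lim_{t\to T}V(t)/|V(t)|$ exists for every initial value with $V(0)\ne0$.*

The word "generic" is not formally defined in [13], so the statement covers both its measure-theoretic and its topological meaning.

The outcome is decided by the scalar function $\tau=\operatorname{tr}W$.

**Lemma 4.2.** *Every solution satisfies one of the following.*

- *(a) $T<\infty$ and $\tau\to+\infty$.*
- *(b) $T=\infty$, $V\to0$, $V'\to0$, and $C$ is negative semidefinite.*

*Proof.* By Lemma 3.1 and the Cauchy–Schwarz inequality,

$$
\tau'=|V|^2=\|W\|^2+\operatorname{tr}C\ \ge\ \frac{\tau^2}{n}+\operatorname{tr}C. \tag{2}
$$

The first equality shows that $\tau$ is nondecreasing.

Suppose $\tau$ is unbounded. Once $\tau>\sqrt{2n|\operatorname{tr}C|}$, we have $\tau'\ge\tau^2/(2n)$. The positive function $1/\tau$ then has derivative at most $-1/(2n)$, which forces $T<\infty$. This is (a).

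Suppose $\tau$ is bounded. Then $\|W'\|=|V|^2=\tau'$ is integrable on $[0,T)$, so $W$ tends to a symmetric matrix $W_\infty$. By (2), $|V|^2$ also has a finite limit. The solution is therefore bounded, and $T=\infty$. Since $|V|^2$ is integrable, its limit is $0$. Hence $V'=WV\to0$ and $C=-W_\infty^2$. This is (b). ∎

Next, the opinions have a limiting direction in both cases.

**Lemma 4.3.** *If $V(0)\ne0$, then $u=\lim_{t\to T}V/|V|$ exists.*

*Proof.* Let the matrix $X$ solve $X'=-XW$ on $[0,T)$, with $X(0)=I$. As a fundamental matrix, $X$ stays invertible, so $\det X>0$. Also

$$
(XV)'=0,\qquad X''=X(W^2-VV^\top)=-XC .
$$

The first identity gives $XV=V(0)$. By Cramer's rule, the entries of

$$
P:=(\det X)\,V=\operatorname{adj}(X)\,V(0)
$$

are polynomials in the entries of $X$. The vector $P$ is nonzero on $[0,T)$ and has the same direction as $V$.

The second identity is a linear equation with constant coefficients. So $X$ and $P$ extend to real-analytic functions on $\mathbb R$. If $T<\infty$, the first nonzero Taylor term at $T$ gives

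$$
P(t)=(T-t)^m\,(p+o(1)),\qquad p\neq0 .
$$

If $T=\infty$, then $C$ is negative semidefinite by Lemma 4.2, so $X''=-XC$ has only real characteristic roots. Hence the entries of $X$, and so those of $P$, are finite linear combinations of functions $t^me^{\mu t}$ with $\mu$ real. The fastest-growing of these functions that has a nonzero coefficient in $P$ gives

$$
P(t)=t^me^{\mu t}\,(p+o(1)),\qquad p\ne0 .
$$

In both cases $V/|V|=P/|P|\to p/|p|$. ∎

The only generic property we need comes from symmetry.

**Lemma 4.4.** *For almost every initial value, all coordinates of $u$ are nonzero.*

*Proof.* Draw the initial value from the Gaussian density on $\mathcal S$ proportional to $\exp(-|V|^2-\|W\|^2)$. Almost surely $V(0)\neq0$, so $u$ is defined. It is measurable, being the limit of $V/|V|$ at the times $\min\{m,(1-1/m)T\}$, $m=2,3,\dots$

For an orthogonal matrix $Q$, the map $(V,W)\mapsto(QV,QWQ^\top)$ takes solutions of (1) to solutions, since $Q^\top Q=I$. It preserves the Gaussian distribution and replaces $u$ by $Qu$. Thus $u$ and $Qu$ have the same distribution for every $Q$, so $u$ is uniform on the unit sphere. Each event $u_i=0$ then has probability zero. As the density is positive, it also has Lebesgue measure zero. ∎

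*Proof of Theorem 4.1.* The subspace $V(0)=0$ is nowhere dense and has measure zero, so assume $V(0)\neq0$. Lemma 4.3 gives the limit $u$. Case (b) of Lemma 4.2 gives the second alternative.

In case (a) we have $\tau'>0$ and $\tau\to\infty$. L'Hôpital's rule, in the form that requires only the denominator to diverge, gives

$$
\lim_{t\to T}\frac{w_{ij}}{\tau}=\lim_{t\to T}\frac{w_{ij}'}{\tau'}=\lim_{t\to T}\frac{v_iv_j}{|V|^2}=u_iu_j. \tag{3}
$$

Therefore

$$
\frac{w_{ij}w_{jk}w_{ki}}{\tau^3}\longrightarrow(u_iu_ju_k)^2 .
$$

By Lemma 4.4, all these limits are positive outside a set of initial values of measure zero. Every product $w_{ij}w_{jk}w_{ki}$ then tends to $+\infty$, which gives the first alternative.

So the set where both alternatives fail has measure zero. Appendix A checks that it is also nowhere dense. ∎

### 4.2 Social Tie Evolution near Blowup

Suppose $T<\infty$ and $u$ has no zero coordinate. By (3), the signs of all ties eventually stop changing, and the two camps are $\{i:u_i>0\}$ and $\{i:u_i<0\}$. The rate of blowup needs no genericity assumption.

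**Corollary 4.5.** *Let $W(0)$ be symmetric. If $C$ has a positive eigenvalue, then $T<\infty$. Whenever $T<\infty$,*

$$
(T-t)\,V(t)\to u,\qquad (T-t)\,W(t)\to uu^\top\qquad\text{as }t\to T .
$$

*Proof.* The first claim is immediate from Lemma 4.2. If $T<\infty$, then (2) and (3) give

$$
\frac{\tau'}{\tau^2}=\frac{|V|^2}{\tau^2}\to\|uu^\top\|^2=1 .
$$

Hence $1/\tau(t)=\int_t^T\tau'/\tau^2\,ds\sim T-t$ and $|V|\sim\tau$. Now apply Lemma 4.3 and (3). ∎

The first claim is the conjecture that closes Appendix B of [13]. The second shows that $W/|V|\to uu^\top$, a matrix with eigenvector $u$. This proves the conjecture that closes Section 4.2 of [13] for all solutions with $T<\infty$.

The special case singled out in [13] can be solved directly. Let $V(0)=re$ with $r>0$ and $|e|=1$, and suppose $W(0)e=\alpha e$. Let $x$ solve $x''=(\alpha^2-r^2)x$ with $x(0)=1$ and $x'(0)=-\alpha$. Then $(x')^2-xx''$ is constant and equal to $r^2$, and substitution in (1) verifies that

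$$
V=\frac{r}{x}\,e,\qquad W=W(0)-\Big(\alpha+\frac{x'}{x}\Big)ee^\top .
$$

The blowup time is the first positive zero of $x$. Such a zero exists exactly when $\alpha>-r$, so the finite-time assertion of [13, Corollary 4.8] needs this hypothesis.

## 5 Conclusion and Future Work

For symmetric ties on a complete graph, the trace of $W$ decides whether the opinions vanish or blow up. When they blow up, their limiting direction generically determines the sign of every tie. On a general graph, where only the weights of existing edges are updated, both Lemma 3.1 and rotation invariance are lost. That case, raised in [13], calls for a different argument.

## A The Exceptional Set Is Nowhere Dense

Let $N$ be the set of initial values for which both alternatives of Theorem 4.1 fail, and let $B$ be the set for which $T<\infty$. By Lemma 4.2, $N\subset B$. The proof of that lemma shows that $T<\infty$ exactly when $\tau>\sqrt{2n|\operatorname{tr}C|}$ at some time. So $B$ is open.

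Let $G$ be the open set of initial values whose solution satisfies, at some time,

$$
v_iw_{ij}v_j>0\qquad\text{for all }i,j. \tag{4}
$$

While (4) holds,

$$
(v_i^2)'=2\sum_jv_iw_{ij}v_j>0,\qquad (w_{ij}^2)'=2v_iw_{ij}v_j>0 .
$$

No entry of $V$ or $W$ can then reach zero, so (4) persists on the rest of $[0,T)$. Each product $w_{ij}w_{jk}w_{ki}$ has the sign of $(v_iv_jv_k)^2$ and grows in absolute value. So the first alternative holds, and $G\cap N=\emptyset$.

By (3) and Lemma 4.4, almost every point of $B$ lies in $G$. If an open set $O$ meets $N$, then $O\cap B$ is open and nonempty, so it meets $G$. Thus $O\cap G$ is a nonempty open subset of $O$ that misses $N$. Hence $N$ is nowhere dense. ∎

## B The Camps Need Not Come from an Eigenvector of $C$

This appendix is not needed for the proof. After Proposition 4.3 of [13], it is deduced that, for generic initial values whose opinions do not tend to zero, $w_{ij}$ eventually has the sign of $b_ib_j$ for one eigenvector $b$ of $C$. The following example shows that this step fails.

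Take $n=3$. Let $S$ be positive definite, with distinct eigenvalues and the orthogonal eigenvectors $(-1,2,2)^\top$, $(2,-1,2)^\top$ and $(2,2,-1)^\top$. Set

$$
V(0)=(1,1,1)^\top,\qquad W(0)=\big(V(0)V(0)^\top+\varepsilon S\big)^{1/2}.
$$

As $\varepsilon\to0^+$, $W(0)$ tends to $V(0)V(0)^\top/\sqrt3$. Fix $\varepsilon>0$ so small that all entries of $W(0)$ are positive.

Then (4) holds at time $0$, so all opinions and weights stay positive and increase. But $C=-\varepsilon S$, and each of its eigenvectors has entries of both signs. Since the eigenvalues of $C$ are simple, both properties survive small changes of the initial value. The predicted signs are therefore wrong on a nonempty open set.
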